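# Learning with Coupled Uncertainty: A Short Regret Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret theorem of Mirza, Pacchiano and Mazumdar for CUUCB, a bandit algorithm that combines scarce ground-truth rewards with cheap correlated ones. The difficulty is that the algorithm fits both its mixing weight and its variance estimate on the same samples that estimate the mean. We handle both with one martingale. A suitable choice of its parameter produces the algorithm's empirical variance exactly, so we need no covering argument, no lower-tail bound for sample variances, and no union bound over time. The only tail inequalities we quote are those of Ville and Markov. The algorithm and assumptions are unchanged. The leading constant falls from 128 to 64 in the instance-dependent bound and from 23 to 8 in the instance-independent bound.

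## 1 Introduction

A cheap measurement, such as a score from a language model, can be biased and still explain much of the noise in an expensive one, such as a human rating. Mirza et al. (2026) turn this observation into a bandit algorithm, CUUCB, which requests ground truth on roughly a fraction $\alpha(i)$ of the pulls of arm $i$. Their main result, Theorem 5.3, bounds its expected regret by $\mathcal O(\sqrt{C_\alpha T\log T})$, where

$$
C_\alpha=\sum_i\frac{\mathrm V^*(i)}{\alpha(i)},\qquad \mathrm V^*(i)=\mathrm{Var}^{\mathrm G}(i)\big(1-(1-\alpha(i))\rho(i)^2\big). \tag{1}
$$

Here $\mathrm{Var}^{\mathrm G}(i)$ is the ground-truth variance and $\rho(i)$ is the correlation of the two measurements. The theorem also gives a logarithmic instance-dependent bound. (Statement numbers and descriptions of their proof refer to the review manuscript of that paper.)

Most of their proof goes into the confidence interval. It starts from Bennett's inequality for a fixed mixing weight. It then bounds the sample standard deviations from both sides, importing the harder side from Audibert et al. (2009), and merges these bounds across the two kinds of pulls. Finally, it places a grid on the weights, controls the discretization error, and takes a union bound over grid points and sample sizes.

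We replace this chain with two observations.

1. Write each pull as a centered vector $X_j\in\mathbb R^3$. By a standard mixture argument, with high probability the products $\prod_{j\le N}(1+\langle u,X_j\rangle)$ are at most cubic in $N$, for all $N$ and all $u$ in an $\ell_1$ ball at once.
2. We may therefore choose $u$ after seeing the data. We choose it so that each factor has the form
$$
1+\frac{\xi}{h-\bar\xi}=\frac{1+(\xi-\bar\xi)/h}{1-\bar\xi/h}, \tag{2}
$$
where $\bar\xi$ is a sample mean. After taking logarithms, the denominators give the estimation error and the numerators give the *sample* variance.

A Chernoff bound at one sample size and the usual counting argument then give the full theorem.

## 2 Related Work

The closest work is Mirza et al. (2026), to whom the model, the algorithm and the regret theorem are due. We know of no other proof of that theorem. Their algorithm builds on UCB-V (Audibert et al., 2009) and on the tuned prediction-powered estimator of Angelopoulos et al. (2024). Verma & Hanawal (2021) and Ji et al. (2025) analyze other bandit algorithms with correlated side observations, mainly for Gaussian rewards.

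Our method comes from the literature on betting. Averaging martingales and applying the inequality of Ville (1939) is the method of mixtures (Robbins, 1970). The average we use is the universal portfolio of Cover (1991), and we compare it with the best bet by the shrinking argument of Blum & Kalai (1999). The closest precedent for our approach is Orabona & Jun (2024), who derive a scalar time-uniform empirical Bernstein inequality from portfolio regret. Multivariate mixtures appear in Agrawal et al. (2021) and Ryu & Wornell (2024). Karampatziakis et al. (2021) and Gao et al. (2026) build confidence sequences from bets that include control variates.

Lemma A.1 is thus a known type of result, which we prove in full. Bounding $\log(1+x)$ below by a quadratic is also standard in that literature, and the final counting argument follows Lattimore & Szepesvári (2020, Chapter 7). Our contribution is the three-coordinate encoding and the choice of bet (2), which together validate the existing CUUCB index directly.

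## 3 Multi-Armed Bandits with Coupled Measurements

There are $K$ arms. The $j$-th pull of arm $i$ generates the $j$-th term of an i.i.d. sequence of pairs $(r_j^{\mathrm G}(i),r_j^{\mathrm C}(i))$. These have means $\mu^{\mathrm G}(i),\mu^{\mathrm C}(i)$, variances $\mathrm{Var}^{\mathrm G}(i),\mathrm{Var}^{\mathrm C}(i)$, covariance $\mathrm{Cov}(i)$ and correlation $\rho(i)$. We set $\rho(i)=0$ if either variance vanishes. A pull of type G reveals the pair, while a pull of type C reveals only $r_j^{\mathrm C}(i)$. We keep the two assumptions of Mirza et al. (2026), with $b,\gamma>0$ known to the learner.

**Assumption 3.1.** *All measurements lie in $[0,b]$.*

**Assumption 3.2.** *Every arm satisfies $\mathrm{Var}^{\mathrm G}(i)\le\gamma^2\,\mathrm{Var}^{\mathrm C}(i)$.*

Throughout, $B:=(1+\gamma)b$. Let $\mu^*=\max_i\mu^{\mathrm G}(i)$ and $\Delta_i=\mu^*-\mu^{\mathrm G}(i)$. If arm $i$ is pulled $N_T(i)$ times in $T$ rounds, then

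$$
\mathrm{Regret}(T)=\sum_i\Delta_iN_T(i).
$$

We index the statistics of an arm by its number of pulls $N$, and omit $i$ when the arm is fixed. Let $\mathcal G$ and $\mathcal C$ partition $\{1,\dots,N\}$ by type of pull, and put $n=|\mathcal G|$. Given the arm's target fraction $\alpha\in(0,1)$, the feedback rule is:

$$
\text{pull }N+1\text{ has type G}\iff n\le\alpha N. \tag{3}
$$

Hence $\mathcal G$, $\mathcal C$ and $n$ are deterministic functions of $N$, and the first pull has type G.

**Lemma 3.1** (Ground-truth count)**.** *For every $N\ge0$, we have $\alpha(N-1)<n\le\alpha N+1$.*

The proof is at the start of Appendix B.

## 4 Upper Confidence Bounds from One Martingale

We recall the algorithm, state two concentration lemmas, and then state the regret bounds.

### 4.1 Estimators of the Mean and Variance

Fix an arm and $N\ge1$, and put $a=n/N$. Write $\mathrm{avg}_{\mathcal S}$ and $\mathrm{var}_{\mathcal S}$ for the empirical mean and variance over a set $\mathcal S$ of pulls. Both are normalized by $|\mathcal S|$ and are zero if $\mathcal S$ is empty. For $|\theta|\le\gamma$, define

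$$
\begin{aligned}
Z_N^\theta&=\mathrm{avg}_{\mathcal G}\big(r^{\mathrm G}-(1-a)\theta r^{\mathrm C}\big)+(1-a)\theta\,\mathrm{avg}_{\mathcal C}(r^{\mathrm C}),\\
\hat{\mathrm V}_N^\theta&=\mathrm{var}_{\mathcal G}\big(r^{\mathrm G}-(1-a)\theta r^{\mathrm C}\big)+a(1-a)\theta^2\,\mathrm{var}_{\mathcal C}(r^{\mathrm C}).
\end{aligned}
$$

Expanding the first variance shows that these are the estimators $Z^\lambda$ and $\hat{\mathrm V}^\lambda$ of Mirza et al. (2026), with $\lambda=(1-a)\theta$.

Let $\theta_N$ minimize $\hat{\mathrm V}_N^\theta$ over $[-\gamma,\gamma]$, and let $L_N=\log\big(16N^2(N+2)/\delta\big)$ for a parameter $\delta\in(0,1)$. The index of the arm is $U_0=b$ before its first pull, and afterwards

$$
U_N=Z_N^{\theta_N}+\sqrt{\frac{2\hat{\mathrm V}_N^{\theta_N}L_N}{n}}+\frac{6BL_N}{n}. \tag{4}
$$

**Algorithm 1** (CUUCB; Mirza et al., 2026)**.** In each round, pull an arm of largest index, choose the feedback type by (3), and update that arm's index by (4).

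### 4.2 Concentration of the Estimators

The first lemma holds for all weights simultaneously, so it applies to the fitted weight $\theta_N$.

**Lemma 4.1** (Uniform concentration of $Z_N^\theta$)**.** *Fix an arm. With probability at least $1-\delta$, for all $N\ge1$ and all $|\theta|\le\gamma$,*

$$
n\,|Z_N^\theta-\mu^{\mathrm G}|\le\sqrt{2n\hat{\mathrm V}_N^\theta L_N}+2BL_N .
$$

The proof, in Appendix B.1, combines Lemma A.1 with identity (2). It remains to show that the interval is not too wide, and one sample size suffices for this.

**Lemma 4.2** (Upper tail of the fitted variance)**.** *Fix an arm and $N\ge1$. With probability at least $1-\delta$,*

$$
n\hat{\mathrm V}_N^{\theta_N}\le2n\mathrm V^*+B^2\log(2/\delta).
$$

The proof is in Appendix B.2.

### 4.3 Regret Analysis

**Theorem 4.3** (Regret bounds)**.** *Let $T\ge2$ and $\delta=1/T$. Under Assumptions 3.1 and 3.2, CUUCB satisfies*

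$$
\mathbb E[\mathrm{Regret}(T)]\le\sum_{i:\Delta_i>0}\frac1{\alpha(i)}\left(\frac{64\,\mathrm V^*(i)}{\Delta_i}+80\,b(1+\gamma)\right)\log(2T)
$$

*and*

$$
\mathbb E[\mathrm{Regret}(T)]\le8\sqrt{C_\alpha T\log(2T)}+80\,b(1+\gamma)\log(2T)\sum_i\frac1{\alpha(i)}.
$$

The proof is in Appendix B.3. This implies both parts of Theorem 5.3 of Mirza et al. (2026). Their first bound has 128 in place of both 64 and 80, plus an $\mathcal O(1)$ term. Their second has 23 in place of 8, and the $\mathcal O(\log T)$ remainder obtained in their proof has 132 in place of 80.

## References

Shubhada Agrawal, Wouter M. Koolen, and Sandeep Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.

Anastasios N. Angelopoulos, John C. Duchi, and Tijana Zrnic. PPI++: Efficient prediction-powered inference. Preprint, 2024.

Jean-Yves Audibert, Rémi Munos, and Csaba Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19):1876–1902, 2009.

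Avrim Blum and Adam Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

Thomas M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.

Hongfu Gao, Jiang Hu, Pengfei Liu, and Wang Zhou. Anytime-valid empirical likelihood inference from LLM annotations with adaptive human auditing. arXiv:2611.15197, 2026.

Wenlong Ji, Yihan Pan, Ruihao Zhu, and Lihua Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025.

Nikos Karampatziakis, Paul Mineiro, and Aaditya Ramdas. Off-policy confidence sequences. *ICML*, 2021. arXiv:2102.09540.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Waqar Mirza, Aldo Pacchiano, and Eric Mazumdar. Learning with coupled uncertainty. *Reinforcement Learning Journal*, 7, 2026.

Francesco Orabona and Kwang-Sung Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Transactions on Information Theory*, 2024. arXiv:2110.14099.

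Herbert Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5):1397–1409, 1970.

J. Jon Ryu and Gregory W. Wornell. Gambling-based confidence sequences for bounded random vectors. arXiv:2402.03683, 2024.

Arun Verma and Manjesh K. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## A Supporting Technical Result

Ville's inequality states that a nonnegative martingale with $M_0=1$ satisfies $\mathbb P(\sup_NM_N\ge1/\delta)\le\delta$.

**Lemma A.1** (After Cover, and Blum and Kalai)**.** *Let $X_1,X_2,\dots$ be independent mean-zero random vectors in $[-b,b]^3$, and let $D=\{u\in\mathbb R^3:\|u\|_1\le1/b\}$. With probability at least $1-\delta$, for all $N\ge1$ and all $u\in D$,*

$$
W_N(u):=\prod_{j\le N}\big(1+\langle u,X_j\rangle\big)\le e^{L_N}.
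$$

*Proof.* For fixed $u\in D$, the factors are independent, nonnegative and of mean one. So the average $M_N$ of $W_N$ under the uniform distribution on $D$ is a nonnegative martingale with $M_0=1$. By Ville's inequality, $\sup_NM_N<1/\delta$ with probability at least $1-\delta$.

On this event, take any $N\ge1$ and $u\in D$, and put $s=1/(N+1)$. The set $(1-s)u+sD$ lies in $D$ and occupies a fraction $s^3$ of its volume. Each factor is affine and nonnegative on $D$, so on this set it is at least $1-s$ times its value at $u$. Therefore

$$
\frac1\delta>M_N\ge s^3(1-s)^NW_N(u)\ge\frac{W_N(u)}{e(N+1)^3}\ge\frac{W_N(u)}{16N^2(N+2)}.\qquad\square
$$

## B Proofs for CUUCB

*Proof of Lemma 3.1.* The claim holds at $N=0$. Suppose it holds at $N$. If the next pull has type G, then $\alpha(N-1)<n\le\alpha N$ and the count increases by one. Otherwise $\alpha N<n\le\alpha N+1$ and the count is unchanged. In both cases the new count lies in $(\alpha N,\alpha N+1]$. $\square$

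The next two proofs share some notation. For a fixed arm, encode pull $j$ as

$$
X_j=\begin{cases}(r_j^{\mathrm G}-\mu^{\mathrm G},\ r_j^{\mathrm C}-\mu^{\mathrm C},\ 0)&\text{if it has type G},\\ (0,\ 0,\ r_j^{\mathrm C}-\mu^{\mathrm C})&\text{if it has type C}.\end{cases}
$$

The types are deterministic, so these vectors satisfy the hypotheses of Lemma A.1. Given $N\ge1$ and $|\theta|\le\gamma$, put

$$
w=\big(1,\,-(1-a)\theta,\,a\theta\big),\qquad \xi_j=\langle w,X_j\rangle,\qquad d_j=\xi_j-\bar\xi_j,
$$

where $\bar\xi_j$ is the average of $\xi$ over the group, $\mathcal G$ or $\mathcal C$, that contains $j$.

Since $\|w\|_1=1+|\theta|\le B/b$, we have $|\xi_j|\le B$. Within a group, each coordinate of $X_j$ stays in an interval of length $b$, so also $|d_j|\le B$. Finally, $a|\mathcal C|=(1-a)n$, so the definitions in Section 4.1 give

$$
\sum_{j\le N}\xi_j=n(Z_N^\theta-\mu^{\mathrm G}),\qquad\sum_{j\le N}d_j^2=n\hat{\mathrm V}_N^\theta. \tag{5}
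$$

### B.1 Proof for the mean estimator

*Proof of Lemma 4.1.* Work on the event of Lemma A.1, and take any $N$ and $\theta$. Put

$$
R=n\hat{\mathrm V}_N^\theta,\qquad h=2B+\sqrt{R/(2L_N)}.
$$

Form $u$ by dividing the first two coordinates of $w$ by $h-\mathrm{avg}_{\mathcal G}(\xi)$ and the third by $h-\mathrm{avg}_{\mathcal C}(\xi)$. Both divisors are at least $B$, so $u\in D$. By (2),

$$
1+\langle u,X_j\rangle=1+\frac{\xi_j}{h-\bar\xi_j}=\frac{1+d_j/h}{1-\bar\xi_j/h}.
$$

For $|x|<1$ we have $-\log(1-x)\ge x$ and, from the power series, $\log(1+x)\ge x-\frac{x^2}{2(1-|x|)}$. Hence

$$
L_N\ge\log W_N(u)\ge\sum_{j\le N}\left(\frac{\bar\xi_j+d_j}{h}-\frac{d_j^2}{2h(h-B)}\right)=\frac1h\left(\sum_{j\le N}\xi_j-\frac{R}{2(h-B)}\right).
$$

Rearranging and substituting the value of $h$ gives

$$
\sum_{j\le N}\xi_j\le hL_N+\frac{R}{2(h-B)}\le2BL_N+\sqrt{2RL_N}.
$$

The same argument applies to $-w$ on the same event. The lemma now follows from (5). $\square$

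### B.2 Proof for the variance estimator

*Proof of Lemma 4.2.* Take the deterministic weight $\theta=\mathrm{Cov}/\mathrm{Var}^{\mathrm C}$, or $\theta=0$ if $\mathrm{Var}^{\mathrm C}=0$. Cauchy–Schwarz and Assumption 3.2 give $|\theta|\le\gamma$. Since $\theta_N$ is a minimizer and centering cannot increase a sum of squares, (5) gives

$$
n\hat{\mathrm V}_N^{\theta_N}\le\sum_{j\le N}d_j^2\le\sum_{j\le N}\xi_j^2=:Q.
$$

Put $\kappa=\theta\,\mathrm{Cov}=\theta^2\,\mathrm{Var}^{\mathrm C}=\rho^2\,\mathrm{Var}^{\mathrm G}\le B^2/4$. Then

$$
\begin{aligned}
\mathbb E[Q]&=n\big(\mathrm{Var}^{\mathrm G}-2(1-a)\kappa+(1-a)^2\kappa+a(1-a)\kappa\big)\\
&=n\big(\mathrm{Var}^{\mathrm G}-(1-a)\kappa\big)=n\mathrm V^*+a(n-\alpha N)\kappa\le n\mathrm V^*+B^2/4,
\end{aligned}
$$

where the last step uses Lemma 3.1. The variables $\xi_j^2/B^2$ are independent and lie in $[0,1]$, where $e^x\le1+2x$. Therefore

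$$
\mathbb E\big[e^{Q/B^2}\big]\le e^{2\mathbb E[Q]/B^2}\le2e^{2n\mathrm V^*/B^2}.
$$

By Markov's inequality, $Q$ exceeds $2n\mathrm V^*+B^2\log(2/\delta)$ with probability at most $\delta$. $\square$

### B.3 Proof of the regret bounds

*Proof of Theorem 4.3.* Put $\ell=\log(2T)$. Fix an arm $i$ with gap $\Delta>0$, and set

$$
A=\left(\frac{64\mathrm V^*}{\Delta^2}+\frac{76B}{\Delta}\right)\ell,\qquad N=\lceil A/\alpha\rceil+1.
$$

Lemma 3.1 gives $n>A$. We claim that $\mathbb P(N_T(i)>N)\le3/T$. This is trivial if $N\ge T$, so assume $N<T$. Then $L_N\le\log(16T^4)=4\ell$.

With probability at least $1-3/T$, the conclusion of Lemma 4.1 holds for arm $i$ and for one fixed optimal arm, and that of Lemma 4.2 holds for arm $i$ at this $N$. On this event, the optimal arm's index is always at least $\mu^*$. For arm $i$,

$$
\begin{aligned}
n(U_N-\mu^{\mathrm G})&\le2\sqrt{2n\hat{\mathrm V}_N^{\theta_N}L_N}+8BL_N\\
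&\le2\sqrt{8\ell\,(2n\mathrm V^*+B^2\ell)}+32B\ell\\
&\le8\sqrt{n\mathrm V^*\ell}+38B\ell\\
&\le\frac{n\Delta}{2}+\frac{32\mathrm V^*\ell}{\Delta}+38B\ell=\frac{(n+A)\Delta}{2}<n\Delta,
\end{aligned}
$$

where the last line uses the AM–GM inequality. Thus $U_N<\mu^*$, and arm $i$ is never chosen again after its $N$-th pull. This proves the claim.

It follows that $\mathbb E[N_T(i)]\le N+3\le A/\alpha+5$. Since $\Delta\le B$ and $\ell\ge\log4>5/4$, we have $5\Delta\le4B\ell/\alpha$. Therefore

$$
\Delta_i\,\mathbb E[N_T(i)]\le\frac{\ell}{\alpha(i)}\left(\frac{64\mathrm V^*(i)}{\Delta_i}+80B\right). \tag{6}
$$

Summing (6) over the suboptimal arms gives the first bound.

For the second bound, (6) and the inequality $\min\{x,y\}\le\sqrt{xy}$ give

$$
\Delta_i\,\mathbb E[N_T(i)]-\frac{80B\ell}{\alpha(i)}
\le\min\left\{\frac{64\mathrm V^*(i)\ell}{\alpha(i)\Delta_i},\ \Delta_i\,\mathbb E[N_T(i)]\right\}
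\le8\sqrt{\frac{\mathrm V^*(i)\ell}{\alpha(i)}\,\mathbb E[N_T(i)]}.
$$

Sum over the suboptimal arms. Since $\sum_i\mathbb E[N_T(i)]=T$, Cauchy–Schwarz bounds the sum of the right-hand sides by $8\sqrt{C_\alpha T\ell}$. $\square$
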